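# Testing conditional independence under isotonicity with arbitrary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hore, Soloff, Barber and Samworth gave a finite-sample valid test of the independence of $X$ and $Y$ given $Z$ when $X$ is stochastically nondecreasing in $Z$. Their theorem covers sums of anti-monotone functions of matched pairs, chosen without looking at $X$. We extend it to statistics that depend arbitrarily on the observations in $W$ chains of the partial order, with $X$ recorded to $k$ levels. Models can therefore be fitted on the test data, without sample splitting. The test permutes within short bins after a data-driven screen, and an explicit correction makes it valid for every $n$. The correction has order $k(W^4/n)^{1/6}$. We prove that this order is minimax optimal, simultaneously in $n$, $k$ and $W$, among all resampling schemes that alter a fixed fraction of the data. For the coordinatewise order on $[0,1]^d$ with $d\ge2$, no such scheme has vanishing error. For real $Z$, the screen and the correction cost no local asymptotic power.

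## 1 Introduction

Conditional independence cannot be tested with nontrivial power unless the null is restricted (Shah and Peters, 2020). Hore et al. (2025) restrict it by a shape constraint. Let $(X_i,Y_i,Z_i)$, $i\in[n]$, be independent copies of $(X,Y,Z)$, where $X$ is real and $Z$ takes values in a partially ordered space $(\mathcal Z,\preceq)$. Write $\mathbf X,\mathbf Y,\mathbf Z$ for the data vectors.

**Assumption 1.** For every $x$, the map $z\mapsto\mathbb P\{X\ge x\mid Z=z\}$ is nondecreasing with respect to $\preceq$.

The null $H_0^{\rm ICI}$ states that $X\perp\!\!\!\perp Y\mid Z$ and that Assumption 1 holds. Call $\psi$ *anti-monotone* if $\psi(x,x')-\psi(x',x)$ is nondecreasing in $x$ and nonincreasing in $x'$. The main theorem on the `PairSwap-ICI` test is the following.

**Theorem 1** (Hore et al., 2025, Theorem 2). *Using only $(\mathbf Y,\mathbf Z)$, choose disjoint pairs $(i_\ell,j_\ell)$ with $Z_{i_\ell}\preceq Z_{j_\ell}$ and anti-monotone functions $\psi_\ell$. Let $p$ be the $p$-value of $\sum_\ell\psi_\ell(X_{i_\ell},X_{j_\ell})$ under independent fair swaps within pairs. Under $H_0^{\rm ICI}$, $\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}\le\alpha$ for all $\alpha\in[0,1]$.*

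The statistic must be additive, anti-monotone, and fixed before $\mathbf X$ is seen. By contrast, when $P_{X\mid Z}$ is known, the conditional randomization and permutation tests (Candès et al., 2018; Berrett et al., 2020) accept any statistic, such as the fit of a model trained on the same data. Hore et al. ask whether tests of that kind can be made valid in finite samples under monotonicity alone, and whether data splitting can be avoided. We answer both questions.

### 1.1 Our approach

A first attempt is to sort the data by $Z$ and permute $X$ within bins of $m$ neighbors. This fails for the null distribution $X=Y=\mathbb 1\{Z>z_0\}$. Whenever the jump falls inside a bin, the statistic $\sum_iX_iY_i$ has $p$-value at most $1/m$.

Monotonicity provides a repair. A change in $P_{X\mid Z}$ inside a bin cannot be undone later, so it is visible from the observations on either side. We use those observations to decide which values in the bin may move. Permuting within bins does not affect this decision, so the same observations can serve for screening and for testing. Since the total change along a chain is bounded, few observations are held fixed.

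### 1.2 Background: resampling with arbitrary statistics

Permutation within bins is studied by Kim et al. (2022), and by Chen, Hore and Barber (2026) for bins chosen from $\mathbf Z$. Their bounds for general statistics involve the unknown variation of the conditional laws within bins. The example above shows that these bounds need not vanish under Assumption 1. Chen et al. obtain a sharper bound for statistics that are sums over bins.

Berrett et al. (2020) bound the excess Type I error by the total variation distance between the true and working laws of the whole vector $\mathbf X$. Approximate co-sufficient sampling (Barber and Janson, 2022; Zhu and Barber, 2023) allows any statistic and can incorporate monotonicity, but requires a parametric family. Bugni, Canay and Kim (2026) prove exact validity of two-sample permutation tests under stochastic dominance, for statistics satisfying a comparison condition. We know of no earlier result giving uniformly vanishing error for all statistics under Assumption 1 alone.

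### 1.3 Our contributions

Our main result is Theorem 2 in Section 2. It gives finite-sample validity for arbitrary statistics of a $k$-level version of $X$ along $W$ chains, and it contains Theorem 1 as the case $W=0$. Section 3 tunes the test so that most observations are free to move and the excess Type I error, before correction, is $O(k(W^4/n)^{1/6})$.

Theorem 6 in Section 4 gives a matching lower bound for every resampling scheme that alters a fixed fraction of the data. On the real line, for example, vanishing error is possible if and only if $k=o(n^{1/6})$. The restrictions to finitely many levels and few chains therefore cannot be dropped.

Section 5 checks that the added freedom costs no first-order power, and Section 6 treats multivariate $X$. Proofs for Sections 3–5 are in the Appendix.

## 2 Methodology

We call the procedure `ScreenPerm-ICI`. Using $(\mathbf Y,\mathbf Z)$, the analyst specifies:

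1. $W\ge0$ disjoint *chains*, meaning lists of indices along which $Z_i$ is nondecreasing. Among the remaining indices, the analyst may also choose pairs $(i_\ell,j_\ell)$ and functions $\psi_\ell$ as in Theorem 1.
2. A nondecreasing map $q:\mathbb R\to[k]$, with $k\ge2$. Put $\xi_i=q(X_i)$, and let $\boldsymbol\xi$ collect these values over the chains.
3. A bin size $m\ge2$, a window length $w=rm$ with $r\in\mathbb N$, and a threshold $\theta\in(0,1]$.
4. An *arbitrary* real function $T_0$ of $\boldsymbol\xi$.

The test statistic is
$$T=T_0(\boldsymbol\xi)+\sum_\ell\psi_\ell(X_{i_\ell},X_{j_\ell}).$$
Computing $T_0$ may involve fitting, tuning and selecting models on $(\boldsymbol\xi,\mathbf Y,\mathbf Z)$.

**The screen.** Cut each chain into consecutive bins of size $m$, leaving any remainder at the end. A bin $B$ is *interior* if it has at least $r$ bins on each side. Let $B^-$ and $B^+$ be the $w$ indices just before and just after it. For $a\in[k]$, put $\chi_a(x)=\operatorname{sign}(x-a)$ and
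$$\hat D_B(a)=\frac1w\sum_{j\in B^+}\chi_a(\xi_j)-\frac1w\sum_{j\in B^-}\chi_a(\xi_j),\qquad \hat P_B(a)=\frac1{2w}\sum_{j\in B^-\cup B^+}\mathbb 1\{\xi_j=a\}.$$
The values allowed to move in $B$ are those whose local drift is small relative to their local frequency:
$$A_B=\Big\{a\in[k]:\ |\hat D_B(a)|+\sqrt{2/w}\le\theta\hat P_B(a)\Big\}.\tag{1}$$
Let $I_B=\{i\in B:\xi_i\in A_B\}$. Let $G$ be the product, over interior bins, of the permutation groups of the sets $I_B$. Chain indices lying in no $I_B$ are *frozen*, and $F$ denotes the set of them.

**The $p$-value.** Draw $\Pi$ uniformly from $G$, replace $\boldsymbol\xi$ by $\boldsymbol\xi^\Pi=(\xi_{\Pi(i)})_i$, and swap each matched pair with probability $1/2$. Let $T_*$ be the resulting statistic, and let $\mathbb P_*$ denote probability over this randomization. Define
$$p=\mathbb P_*\{T_*>T\}+U\,\mathbb P_*\{T_*=T\},\qquad \kappa=3\theta mkW,\qquad p^*=p+\sqrt{2\kappa p}+2\kappa.\tag{2}$$
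Here $U$ is either the constant $1$ or an independent $\mathrm{Unif}[0,1]$ variable.

### 2.1 Validity

**Theorem 2.** *Under $H_0^{\rm ICI}$, for every $n$, all choices in 1–4 and all $\alpha\in[0,1]$,*
$$\mathbb P\{p^*\le\alpha\mid\mathbf Y,\mathbf Z\}\le\alpha\qquad\text{and}\qquad\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}\le\alpha+\sqrt{\kappa/2}.$$

When $W=0$ we have $p^*=p$, which recovers Theorem 1. The proof rests on a bound for the Kullback–Leibler divergence between the observed and permuted data.

**Lemma 3.** *If the $\xi_i$ are independent and stochastically nondecreasing along each chain, then $\mathrm{KL}(\boldsymbol\xi\,\|\,\boldsymbol\xi^\Pi)\le\kappa$.*

*Proof.* Let $P_i$ be the law of $\xi_i$, and put $\mu_i(a)=\mathbb E\chi_a(\xi_i)\in[-1,1]$. We have $\chi_a(x)=\mathbb 1\{x\ge a\}+\mathbb 1\{x>a\}-1$. The means of both indicators are nondecreasing along a chain, and their difference is $P_i(a)$. Hence
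$$|P_j(a)-P_i(a)|\le\mu_j(a)-\mu_i(a)\quad\text{whenever $i$ precedes $j$ in a chain.}\tag{3}$$
For an interior bin, define
$$\bar P_B=\frac1m\sum_{i\in B}P_i,\qquad o_B(a)=\max_{i,j\in B}|P_i(a)-P_j(a)|,\qquad D_B(a)=\mathbb E\hat D_B(a).$$
Averaging (3) over the windows, and telescoping it along each chain, gives
$$o_B(a)\le D_B(a),\qquad|\mathbb E\hat P_B(a)-P_i(a)|\le\tfrac12D_B(a)\ \ (i\in B),\qquad\sum_Bo_B(a)\le2W.\tag{4}$$

**Step 1: reduction to single bins.** An element of $G$ preserves the multiset of values in every bin. It therefore preserves every $A_B$ and every $I_B$. So the orbits $\{\boldsymbol\xi^\pi:\pi\in G\}$ partition the sample space. The vectors $\boldsymbol\xi$ and $\boldsymbol\xi^\Pi$ lie in the same orbit, and $\boldsymbol\xi^\Pi$ is uniform on it.

For $x\in[k]^B$ and $A\subseteq[k]$, let $O(x,A)$ be the set of vectors obtained by permuting those entries of $x$ that lie in $A$. Let $\phi_B(x,A)$ be the divergence of the law of $\boldsymbol\xi_B$, conditioned to lie in $O(x,A)$, from the uniform law on $O(x,A)$. An orbit is a product of such sets, with all other coordinates fixed. A product law conditioned on a product set is again a product law, so
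$$\mathrm{KL}(\boldsymbol\xi\,\|\,\boldsymbol\xi^\Pi)=\sum_B\mathbb E\,\phi_B(\boldsymbol\xi_B,A_B).$$

**Step 2: a fixed set of values.** Fix $A$ with $\bar P_B(A)>0$; otherwise $\phi_B(\boldsymbol\xi_B,A)=0$ almost surely. Let $\tilde P_i$ agree with $P_i$ off $A$, and put $\tilde P_i(a)=P_i(A)\bar P_B(a)/\bar P_B(A)$ for $a\in A$. The mass function of $\bigotimes_{i\in B}\tilde P_i$ is constant on each $O(x,A)$. The chain rule therefore gives
$$\mathbb E\,\phi_B(\boldsymbol\xi_B,A)\le\sum_{i\in B}\mathrm{KL}(P_i\|\tilde P_i)=\sum_{i\in B}\Big\{\sum_{a\in A}P_i(a)\log\frac{P_i(a)}{\bar P_B(a)}-P_i(A)\log\frac{P_i(A)}{\bar P_B(A)}\Big\}.$$
Apply $\log t\le t-1$ to the first logarithm and $\log t\ge1-1/t$ to the second. The right side is then at most $\sum_{a\in A}v_B(a)$, where
$$v_B(a)=\sum_{i\in B}\frac{(P_i(a)-\bar P_B(a))^2}{\bar P_B(a)}\qquad(0/0=0).$$
The set $A_B$ is computed from other bins, so it is independent of $\boldsymbol\xi_B$. Thus
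$$\mathrm{KL}(\boldsymbol\xi\,\|\,\boldsymbol\xi^\Pi)\le\sum_B\sum_av_B(a)\,\mathbb P\{a\in A_B\}.\tag{5}$$

**Step 3: the effect of the screen.** Fix $B$ and $a$, and drop them from the notation. We may assume $o>0$, since otherwise $v=0$. A variance is at most a quarter of the squared range, so $v\bar P\le mo^2/4$. Also $v\bar P=\sum_iP_i(P_i-\bar P)\le mo\bar P$, so $v\le mo$.

By (1) and the inequality $D\le|\hat D|+|\hat D-D|$,
$$D\,\mathbb 1\{a\in A_B\}\le\frac{\theta\hat PD}{|\hat D|+\sqrt{2/w}}\le\theta\hat P\,\big(1+\sqrt{w/2}\,|\hat D-D|\big).$$
Now $\hat D-D$ is a sum of $2w$ independent centered terms. Given $\xi_j=a$, the $j$th term is a constant of size at most $1/w$, and each other term has variance at most $1/w^2$. Hence $\mathbb E[\,|\hat D-D|\mid\xi_j=a]\le\sqrt{2/w}$. Expanding $\hat P$ as an average of indicators and using (4), we obtain
$$D\,\mathbb P\{a\in A_B\}\le2\theta\,\mathbb E\hat P\le2\theta(\bar P+D/2).$$
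Since $o\le D$, it follows that
$$v\,\mathbb P\{a\in A_B\}\le\frac{2\theta}D\Big(\frac{mo^2}4+\frac{moD}2\Big)\le\frac32\theta mo.$$
Substituting in (5) and using the last bound in (4) gives $3\theta mkW$. ∎

*Proof of Theorem 2.* Condition on $(\mathbf Y,\mathbf Z)$ throughout.

**Step 1: the matched pairs.** This step is the sharp-null comparison of Hore et al. For a fixed $\pi\in G$ and a fixed set $S$ of swapped pairs,
$$T_*-T=T_0(\boldsymbol\xi^\pi)-T_0(\boldsymbol\xi)-\sum_{\ell\in S}\{\psi_\ell(X_{i_\ell},X_{j_\ell})-\psi_\ell(X_{j_\ell},X_{i_\ell})\}.$$
So $p$ is nonincreasing in each $X_{i_\ell}$ and nondecreasing in each $X_{j_\ell}$. Replace the two laws in each pair by their average, which lies stochastically between them. This can only increase $\mathbb P\{p\le u\}$. Call the new probability $\rho$.

**Step 2: the chains.** Now also replace $\boldsymbol\xi$ by $\boldsymbol\xi^\Pi$, and call the resulting probability $\rho'$. Given the orbit, $G$ is fixed, and the data are invariant in law under $G$ and under the swaps. The usual randomization argument gives $\rho'\le u$. By Lemma 3 and data processing, if $\rho>u$ then
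$$\kappa\ge\mathrm{KL}\big(\mathrm{Ber}(\rho)\,\|\,\mathrm{Ber}(\rho')\big)=\int_{\rho'}^\rho\frac{\rho-t}{t(1-t)}\,dt\ge\max\Big\{2(\rho-u)^2,\ \frac{(\rho-u)^2}{2\rho}\Big\}.$$
The first term gives the claim for $p$. The second gives $\rho\le g(u):=u+\sqrt{2\kappa u}+2\kappa$. If $\alpha<2\kappa$, then $p^*>\alpha$ always. Otherwise $\alpha=g(u)$ for some $u\ge0$, and $\mathbb P\{p^*\le\alpha\}=\mathbb P\{p\le u\}\le\alpha$. ∎

The same proof applies to the Monte Carlo $p$-value, in which $\mathbb P_*$ is replaced by the empirical law of the identity and $M$ independent draws.

## 3 Designing a `ScreenPerm-ICI` test

### 3.1 Choosing the window and the threshold

A small $\theta$ gives a small correction but freezes more observations. The next result controls this trade-off, uniformly over the null.

**Proposition 4.** *If the chains cover $[n]$, then under the conditions of Lemma 3,*
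$$\frac{\mathbb E|F|}n\le\frac k\theta\Big(\frac{10wW}n+\frac4{\sqrt w}\Big).$$

By Dilworth's (1950) theorem, $[n]$ can be covered with $W$ equal to the largest number of pairwise incomparable $Z_i$. For real $Z$ this is $1$. For a real variable together with a categorical one, it is at most the number of categories.

Put $\nu=n/W$. Given $\varepsilon\in(0,1)$ and $m\le\nu^{2/3}$, take
$$r=\lceil\nu^{2/3}/m\rceil,\qquad\theta=\frac{24k}{\varepsilon\nu^{1/3}},\tag{6}$$
provided that this $\theta$ is at most $1$. Then $\nu^{2/3}\le w\le2\nu^{2/3}$, and so
$$\mathbb E|F|\le\varepsilon n,\qquad\sqrt{\kappa/2}=6\sqrt{m/\varepsilon}\;k\,(W^4/n)^{1/6}.\tag{7}$$

### 3.2 A simple rule for binary responses

The correction in (7) is small only for very large $n$. For binary $X$ there is an alternative that is usable at any sample size.

**Proposition 5.** *Let $X\in\{0,1\}$ and let $\mathcal Z$ be totally ordered. Group the sorted observations into consecutive pairs, and let $p$ be the $p$-value of an arbitrary statistic under fair swaps, with no screen. Under $H_0^{\rm ICI}$,*
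$$\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}\le e\,\alpha.$$
*When ties are broken by a uniform $U$, no smaller constant works for all designs, statistics and levels.*

## 4 Hardness of resampling under $H_0^{\rm ICI}$

We now show that (7) cannot be improved. Let $X$ take values in $[k]$, and fix the law of $Z$. A *resampler* $K$ is any Markov kernel that produces $\tilde{\mathbf X}\in[k]^n$ from $(\mathbf X,\mathbf Y,\mathbf Z)$. Examples include the conditional randomization and permutation tests run with any estimate of $P_{X\mid Z}$ computed from the sample, such as isotonic distributional regression (Henzi et al., 2021).

A statistic $T$, which may depend on $(\mathbf Y,\mathbf Z)$, gives a $p$-value as in (2), with $T_*=T(\tilde{\mathbf X})$ and $U$ uniform. Define the worst-case excess error
$$\mathcal E(K)=\sup_{P,\,T,\,\alpha}\big(\mathbb P_P\{p\le\alpha\}-\alpha\big),$$
where $P$ ranges over the members of $H_0^{\rm ICI}$ with the given law of $Z$.

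The resampler $\tilde{\mathbf X}=\mathbf X$ has no excess error and no power, so we require some movement. Call $K$ *$\varepsilon$-active* if $\mathbb E\,\#\{i:\tilde X_i\ne X_i\}\ge\varepsilon n$ for every such $P$ with $\max_{a,z}\mathbb P\{X=a\mid Z=z\}\le3/4$. For comparison, resampling from the true $P_{X\mid Z}$ changes at least $n/4$ entries on average under these distributions.

**Theorem 6.** *Let $0<\varepsilon\le1/16$. There are a constant $c_\varepsilon>0$ and a universal constant $C$ such that the following hold for all $n\ge1$ and $k\ge2$. The infima are over $\varepsilon$-active resamplers.*

*(a) If $Z$ is uniform on $W\le n$ mutually incomparable copies of $[0,1]$, then*
$$c_\varepsilon\min\{1,\,k(W^4/n)^{1/6}\}\ \le\ \inf_K\mathcal E(K)\ \le\ C\min\{1,\,k(W^4/n)^{1/6}\}.$$

*(b) If $Z$ is uniform on $[0,1]^d$ with $d\ge2$ and the coordinatewise order, then $\inf_K\mathcal E(K)\ge c_\varepsilon$.*

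To see where the exponent comes from, take $W=1$. A monotone law can have about $n^{1/3}$ jumps of size $n^{-1/3}$ whose positions cannot be located, as in the usual lower bounds for isotonic regression. At a jump, the $k-1$ tail probabilities may each rise slightly earlier or later. This tilts the law of an observation there by a relative amount $kn^{-1/3}$. An active resampler must move a fixed fraction of these observations, and the tilts accumulate to $kn^{-1/3}\cdot n^{1/6}$. Part (b) perturbs the law along antichains, a device familiar from multivariate isotonic regression (Han et al., 2019).

## 5 Power analysis

Let $\mathcal Z=\mathbb R$. We use no matched pairs and one chain, sorted by $Z$ with ties broken by index. Let $q_j$ be the quantizer whose cut points are the multiples of $2^{-j}$ in $[-j,j]$. Take $q=q_{j_n}$ with $j_n=\lceil\log_2\log n\rceil$, take $m=\lceil\log n\rceil$, and use (6) with $\varepsilon=1/m$. Writing $\tilde O$ for bounds up to powers of $\log n$, we have $k=\tilde O(1)$, $\kappa=\tilde O(n^{-1/3})$ and $\mathbb E|F|=o(n)$.

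### 5.1 Local power with a fitted statistic

Fix $P_{Y,Z}$. Under a null $Q_0\in H_0^{\rm ICI}$ and alternatives $Q_n$, let $X$ have conditional densities $f_0(x\mid z)$ and $f_n(x\mid y,z)$ with respect to a $\sigma$-finite measure $\tau$. Assume differentiability in quadratic mean with score $h\in L^2(Q_0)$:
$$\mathbb E\int\Big\{\sqrt n\big(\sqrt{f_n}-\sqrt{f_0}\big)-\tfrac12h\sqrt{f_0}\Big\}^2d\tau\to0.\tag{8}$$
Norms, inner products and conditional expectations below refer to $Q_0$. Define the orthogonal projection
$$s^\perp=s-\mathbb E[s\mid X,Z]-\mathbb E[s\mid Y,Z]+\mathbb E[s\mid Z].$$
Let $T_0=\sum_i\hat s_i(\xi_i)$, where the functions $\hat s_i$ are fitted from $\mathbf Y$, $\mathbf Z$ and the multisets of values in the bins.

**Assumption 2.** There are deterministic functions $s_n$ with $\|s_n\|_\infty=\tilde O(1)$ such that $s_n(q(X),Y,Z)\to s$ in $L^2(Q_0)$, where $s^\perp\ne0$. Moreover, under $Q_0$,
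$$\frac1n\sum_{i\notin F}\max_a\{\hat s_i(a)-s_n(a,Y_i,Z_i)\}^2=o_P(1).$$

**Theorem 7.** *Under (8) and Assumption 2, for $\alpha\in(0,1)$,*
$$\mathbb P_{Q_n}\{p^*\le\alpha\}\to\Phi\Big(\Phi^{-1}(\alpha)+\frac{\langle s^\perp,h\rangle}{\|s^\perp\|}\Big).$$
*When $s$ is a positive multiple of $h$, the limit is $\Phi(\Phi^{-1}(\alpha)+\|h^\perp\|)$. If every $Q_n$ satisfies Assumption 1, no level-$\alpha$ test has larger limiting power than this, even if it knows $P_{Y,Z}$ and the law of $X\mid Z$ under $Q_n$.*

Niu et al. (2024) prove a related optimality result for the generalized covariance measure, whose validity is asymptotic.

### 5.2 The partially linear model without sample splitting

Suppose that $X=\mu_0(Z)+bn^{-1/2}Y+\zeta$, where $b>0$, $\mu_0$ is nondecreasing, $|Y|\le1$ and $\mathbb E\,\mathrm{Var}(Y\mid Z)>0$. The noise $\zeta$ is independent of $(Y,Z)$ and has an absolutely continuous density $f$ with finite Fisher information $\mathcal I$. Both $\mu_0$ and $f$ are unknown. In the spirit of adaptive estimation (Bickel, 1982), we fit the score of $f$. With $\eta=2^{-j_n}$, put
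$$\Lambda(P,a)=\frac{2\{\sqrt{P(a-1)}-\sqrt{P(a)}\}}{\eta\sqrt{\max\{P(a),k^{-2}\}}}\quad\text{for }3\le a\le k-1,$$
and $\Lambda(P,a)=0$ otherwise. Let $\hat s_i(a)=Y_i\Lambda(\hat P_B,a)$ for $i$ in an interior bin $B$, and $\hat s_i=0$ for other $i$.

**Corollary 8.** *This test is valid for every $n$, and its power tends to*
$$\Phi\Big(\Phi^{-1}(\alpha)+b\sqrt{\mathcal I\cdot\mathbb E\,\mathrm{Var}(Y\mid Z)}\Big).$$

If $\zeta$ has unit variance, then $\mathcal I\ge1$, with equality only for Gaussian noise. For cross-bin matching, Theorem 12 of Hore et al. guarantees this expression with $1/2$ in place of $\mathcal I$, or with $1$ when $P_{Y\mid Z}$ is symmetric.

## 6 Extension to multivariate responses

Let $X\in\mathbb R^{d_X}$. Assume that $\mathbb E[g(X)\mid Z=z]$ is nondecreasing in $z$ for every bounded, coordinatewise nondecreasing $g$. Let $q$ be an order-preserving map into a partially ordered set with $k$ elements, such as a product grid, and put
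$$\chi_a(x)=\mathbb 1\{x\succeq a\}+\mathbb 1\{x\succ a\}-1.$$
Then (3) holds, $|\chi_a|\le1$ and $\chi_a(a)=0$. The proofs of Lemma 3 and Proposition 4 use nothing else about $\chi_a$. Theorem 2 therefore holds with the same $\kappa$, with anti-monotonicity read coordinatewise.

## 7 Discussion

Theorems 2 and 6 determine the order of the error incurred by allowing arbitrary statistics under monotonicity. Some limitations and questions remain.

- *Moderate sample sizes.* We have not optimized constants, and $p^*\ge2\kappa$. At moderate $n$, Proposition 5 or the uncorrected test of Theorem 1 is the practical choice.
- *Fixed levels.* The lower bound concerns the worst level $\alpha$, with randomized ties. We have not determined how the minimax excess depends on a prescribed small $\alpha$.
- *Several confounders.* Theorem 6(b) rules out arbitrary statistics on $[0,1]^d$. It would be useful to know which intermediate classes of fitted statistics can be calibrated there.

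## References

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50, 2514–2544.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B* 82, 175–197.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

Bugni, F. A., Canay, I. A. and Kim, D. (2026). Permutation tests for compatibility. arXiv:2612.27481.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

Chen, D., Hore, R. and Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 161–166.

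Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47, 2440–2471.

Henzi, A., Ziegel, J. F. and Gneiting, T. (2021). Isotonic distributional regression. *J. R. Stat. Soc. B* 83, 963–993.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22, 558–566.

Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133. Numbering follows the April 2026 version.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50, 3388–3414.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 483–520.

Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.* 52, 895–921.

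Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Zhu, W. and Barber, R. F. (2023). Approximate co-sufficient sampling with regularization. arXiv:2309.08063.

## A Proof of the results from Section 3

### A.1 Proof of Proposition 4

Fix $a$ and a chain, and let $\bar\mu_b$ be the average of $\mu_i(a)$ over the $b$th bin. For that bin, $D_B(a)=r^{-1}\sum_{j=1}^r(\bar\mu_{b+j}-\bar\mu_{b-j})$. The $\bar\mu_b$ are nondecreasing and lie in $[-1,1]$, so $\sum_b(\bar\mu_{b+j}-\bar\mu_{b-j})\le4j$. This gives the first bound below. The second follows from (4) and $\mathrm{Var}\,\hat P_B(a)\le1/(8w)$:
$$m\sum_BD_B(a)\le4wW,\qquad\mathbb E|\hat P_B(a)-P_i(a)|\le\frac{D_B(a)}2+\frac1{\sqrt{8w}}\quad(i\in B).\tag{9}$$
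Also $\mathbb E|\hat D_B(a)|\le D_B(a)+\sqrt{2/w}$. For $i$ in an interior bin $B$, the variable $\xi_i$ is independent of $A_B$. Hence, by (1),
$$\begin{aligned}\mathbb P\{i\in F\}=\mathbb E\sum_{a\notin A_B}P_i(a)&\le\sum_a\mathbb E\Big[\frac{|\hat D_B(a)|+\sqrt{2/w}}\theta+|\hat P_B(a)-P_i(a)|\Big]\\&\le\frac1\theta\sum_a\Big(2D_B(a)+\frac4{\sqrt w}\Big).\end{aligned}$$
By (9), these terms sum to at most $(k/\theta)(8wW+4n/\sqrt w)$. At most $3wW\le2kwW/\theta$ indices lie outside interior bins. ∎

### A.2 Proof of Proposition 5

Let $a_\ell\le b_\ell$ be the success probabilities in pair $\ell$. Its two values differ with probability $d_\ell=a_\ell(1-b_\ell)+b_\ell(1-a_\ell)$. Condition on the unordered pairs. The likelihood ratio of the orientations, relative to fair swaps, is at most the product of $2b_\ell(1-a_\ell)/d_\ell$ over the discordant pairs. Taking expectations,
$$\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}\le\alpha\prod_\ell\{1-d_\ell+2b_\ell(1-a_\ell)\}=\alpha\prod_\ell(1+b_\ell-a_\ell)\le e\alpha,$$
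because $\sum_\ell(b_\ell-a_\ell)\le1$.

For sharpness, take $J$ pairs with $a_\ell=(\ell-1)/J$ and $b_\ell=\ell/J$. Let $T$ indicate that no pair equals $(1,0)$. If $T=1$ and $N$ pairs are discordant, then $p=2^{-N}U$. For $\alpha\le2^{-J}$, the rejection probability is therefore at least $\alpha\,\mathbb E[2^NT]=\alpha(1+1/J)^J$. ∎

## B Proof of Theorem 6

**Lemma B.1.** *Let $S$ be a sum of $N\le N_0$ independent signs with nonnegative means, of which $N_1$ have mean at least $\vartheta$. Then*
$$\mathbb E\operatorname{sign}(S)\ge\frac{N_1}{5N_0}\min\{1,\vartheta\sqrt{N_0}\}.$$

*Proof.* The left side is nondecreasing in each mean. So we may assume that $N_1\ge1$ of the means equal $t=\min\{\vartheta,1/(2\sqrt{N_0})\}$ and that the others are zero. Let $S_1$ be the sum of the biased signs, let $\mathbb E_0$ refer to fair signs, and put $\gamma=\operatorname{artanh}t\ge t$. The function $g(S_1)=\mathbb E_0[\operatorname{sign}(S)\mid S_1]$ is odd and nondecreasing. Hence
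$$\mathbb E\operatorname{sign}(S)=(1-t^2)^{N_1/2}\,\mathbb E_0[g(S_1)\sinh(\gamma S_1)]\ge\frac{3t}4\,\mathbb E_0[S_1\operatorname{sign}(S)]=\frac{3tN_1}{4N}\,\mathbb E_0|S|.$$
Hölder's inequality and $\mathbb E_0S^4\le3N^2$ give $\mathbb E_0|S|\ge\sqrt{N/3}$. The claim follows since $\sqrt3/8>1/5$. ∎

### B.1 The upper bound

Use the $W$ natural chains, $\xi_i=X_i$, $m=2$, and (6) with $\varepsilon=1/16$. If all conditional probabilities are at most $3/4$, the two values in a bin differ with probability at least $1/4$. A bin with distinct unfrozen values contributes one change on average. So the expected number of changes is at least $n/8-\mathbb E|F|\ge n/16$. Theorem 2 and (7) give the bound.

If (6) yields $\theta>1$, then $k(W^4/n)^{1/6}\ge k(W/n)^{1/3}>1/384$. In that case it suffices to draw $\tilde{\mathbf X}$ uniformly and use $\mathcal E\le1$. ∎

### B.2 The lower bounds

We take $Y$ constant and place a prior on null distributions and statistics.

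**Step 1: cells and strips.** We partition $\mathcal Z$ into $N_0$ equally likely *cells*, each with a level in $[J]$. Each cell is divided into $\ell$ equally likely, ordered *strips*.

In case (a), put $\nu=n/W$ and
$$J=\min\big\{\lceil(3072/\varepsilon^2)^{2/3}\nu^{1/3}\rceil,\ \lceil32\nu/\varepsilon\rceil\big\},\qquad\ell=\lceil32\nu/(\varepsilon J)\rceil.$$
Cut each copy of $[0,1]$ into $J$ intervals with levels $1,\dots,J$, and cut each of these into $\ell$ subintervals. Thus $N_0=WJ$.

In case (b), put $L=\lceil(32n/\varepsilon)^{1/2}\rceil$ and use an $L\times L$ grid in the first two coordinates. Cell $(j_1,j_2)$ has level $j_1+j_2$. Thus $J=2L$, $N_0=L^2$ and $\ell=1$.

In both cases, if $z\preceq z'$, then either $z'$ has a strictly higher level, or it lies in the same cell and in a strip that is no earlier. The mean number of observations per strip, $\lambda=n/(N_0\ell)$, satisfies
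$$\frac\varepsilon{96}\le\lambda\le\frac\varepsilon{32},\qquad\text{and}\qquad\frac{\sqrt{n/N_0}}J\le\frac{\varepsilon^2}{3072}\le\frac{\varepsilon\lambda}{32}\quad\text{if }\ell>1.\tag{10}$$
Moreover $\sqrt{N_0}/J\ge c'_\varepsilon(W^4/n)^{1/6}$ in case (a), and $\sqrt{N_0}/J=1/2$ in case (b). It therefore suffices to show that $\mathcal E(K)\ge c''_\varepsilon\min\{1,k\sqrt{N_0}/J\}$.

**Step 2: the prior.** Put $\beta=\varepsilon/4$ and $\delta=\min\{\beta/(4J),1/(8k)\}$. For $u\in[0,J]$, define $R_u$ as a mixture. With weight $1-\beta$ it is uniform on $[k]$. With weight $\beta$ it is the law on $\{1,k\}$ that gives probability $\frac14+\frac u{2J}$ to $k$. Bounding the divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(R_u\|R_{u'})\le\frac{\beta^2}{4J^2}\cdot\frac{16}{3\beta}\le\frac1{3J^2}\qquad\text{for }|u-u'|\le1.\tag{11}$$

Independently for each cell $c$, draw a uniform strip $t_c$ and fair signs $\omega_{c,2},\dots,\omega_{c,k}$. Set $\omega_{c,1}=\omega_{c,k+1}=0$. If $c$ has level $j$, let $X\mid Z$ have law $R_{j-1}$ on the strips before $t_c$ and law $R_j$ on the strips after it. On $t_c$, let
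$$\mathbb P\{X=a\mid Z\}=R_{j-1/2}(a)+\delta(\omega_{c,a}-\omega_{c,a+1}).$$
This is a probability law, because $R_u(a)\ge3/(4k)\ge2\delta$. Its upper tails differ from those of $R_{j-1/2}$ by at most $\beta/(4J)$, so it lies stochastically between $R_{j-1}$ and $R_j$. Every draw from the prior thus belongs to $H_0^{\rm ICI}$. All its conditional probabilities are at most $\frac12+\frac\beta4+2\delta\le\frac34$, so the activity condition applies. From now on, probabilities include the prior.

**Step 3: the resampler cannot avoid the strips $t_c$.** If $k\le4/\varepsilon$, call every value *light*. Otherwise call only $2,\dots,k-1$ light. A light value has $R_u(a)\le2/k$ for all $u$. An observation fails to be light with probability at most $3\varepsilon/4$, since $2/k+\beta\le3\varepsilon/4$ when $k>4/\varepsilon$. It shares its strip with another observation with probability at most $\lambda$.

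Call a strip *good* if it contains exactly one observation $i$, the value $X_i$ is light, and $\tilde X_i\ne X_i$. By activity, the expected number of good strips is at least $n(\varepsilon/4-\lambda)\ge\varepsilon n/8$.

Fix $c$, and let $\mathbb P_t$ be the law of $(\mathbf X,\tilde{\mathbf X},\mathbf Z)$ given $t_c=t$. Replacing $\omega_c$ by zero changes $\mathbb P_t$ by at most $\lambda^2/2$ in total variation, since the signs average out unless strip $t$ contains two or more observations. The cell contains $n/N_0$ observations on average. So (10), (11) and Pinsker's inequality give, for $t\ne t'$,
$$d_{\rm TV}(\mathbb P_t,\mathbb P_{t'})\le\lambda^2+\frac{\sqrt{n/N_0}}J\le\frac{\varepsilon\lambda}{16}.$$
The unconditional law is the average of the $\mathbb P_t$, so it is within $\varepsilon\lambda/16$ of each of them. It follows that
$$\sum_c\mathbb P\{t_c\text{ is good}\}\ge\frac{\varepsilon n}{8\ell}-\frac{\varepsilon\lambda N_0}{16}=\frac{\varepsilon\lambda N_0}{16}.\tag{12}$$

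**Step 4: the statistic.** Put $u_c(a)=\omega_{c,a}$ for $a\ge2$, and $u_c(1)=-\omega_{c,2}$. Let $T(\mathbf x)=\sum_cu_c(x_{i(c)})$, where the sum is over the cells for which $t_c$ contains exactly one observation, denoted $i(c)$.

Condition on $\mathbf X$, $\tilde{\mathbf X}$, $\mathbf Z$ and all the $t_c$. The kernel $K$ does not depend on the signs, so the vectors $\omega_c$ remain independent. For a cell in the sum, of level $j$, write $a=X_{i(c)}$ and $a'=\tilde X_{i(c)}$. Relative to fair signs, $\omega_c$ has conditional density
$$1+\vartheta_c(\omega_{c,a}-\omega_{c,a+1}),\qquad\vartheta_c=\delta/R_{j-1/2}(a).$$
Let $V_c=u_c(a)-u_c(a')\in\{0,\pm2\}$, and suppose that $a'\ne a$. From the density, $u_c(a)$ has mean $\vartheta_c$, and $u_c(a')$ has mean $0$ or $-\vartheta_c$. There are two cases.

- If $\{a,a'\}=\{1,2\}$, then $V_c=2u_c(a)$.
- Otherwise $V_c\ne0$ with probability $1/2$. This holds under fair signs, the event is invariant under $\omega_c\mapsto-\omega_c$, and the tilt in the density is odd.

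In both cases $V_c\ne0$ with probability at least $1/2$. Given this event, $V_c/2$ is a sign with mean at least $\vartheta_c$. If $t_c$ is good, then $\vartheta_c\ge\vartheta:=k\delta/2$.

Now $T(\mathbf X)-T(\tilde{\mathbf X})=\sum_cV_c$. Condition further on which $V_c$ are nonzero, apply Lemma B.1, and use (12). This gives
$$\mathbb E\operatorname{sign}\{T(\mathbf X)-T(\tilde{\mathbf X})\}\ge\frac{\varepsilon\lambda}{160}\min\{1,\vartheta\sqrt{N_0}\}\ge\frac{\varepsilon\lambda}{160}\cdot\frac\varepsilon{32}\min\Big\{1,\frac{k\sqrt{N_0}}J\Big\}.$$
The same bound holds for at least one fixed draw from the prior. For that null distribution and statistic,
$$\mathcal E(K)\ge\int_0^1\big(\mathbb P\{p\le\alpha\}-\alpha\big)\,d\alpha=\frac12-\mathbb Ep=\frac12\,\mathbb E\operatorname{sign}\{T(\mathbf X)-T(\tilde{\mathbf X})\}.$$
Since $\lambda\ge\varepsilon/96$, this completes the proof. ∎

## C Proof of the results from Section 5

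### C.1 Proof of Theorem 7

Steps 1–3 are under $Q_0$. Let $\mathcal S$ be generated by $\mathbf Y$, $\mathbf Z$ and the orbit of $\boldsymbol\xi$. For $\mathcal S$-measurable functions $g=(g_i)$, put
$$L(g)=n^{-1/2}\sum_i\{g_i(\xi_i)-\mathbb E_*g_i(\xi_{\Pi(i)})\}.$$
Let $L^\Pi(g)$ be the same quantity computed from $\boldsymbol\xi^\Pi$. We identify a deterministic $g(a,y,z)$ with $g_i=g(\cdot,Y_i,Z_i)$. The $p$-value compares $L(\hat s)$ with the law of $L^\Pi(\hat s)$ given $\mathcal S$.

**Step 1: negligible terms.** By Lemma 3 and Pinsker's inequality, $(\boldsymbol\xi,\mathbf Y,\mathbf Z)$ and $(\boldsymbol\xi^\Pi,\mathbf Y,\mathbf Z)$ are within $\sqrt{\kappa/2}=\tilde O(n^{-1/6})$ in total variation. So are $L(g)$ and $L^\Pi(g)$. For a uniform permutation of $N\ge2$ points, the variance formula of Hoeffding (1951) gives $\mathrm{Var}\sum_ia_{i\Pi(i)}\le(N-1)^{-1}\sum_{i,j}a_{ij}^2$. Hence
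$$\mathbb E[L^\Pi(g)^2\mid\mathcal S]\le\frac2n\sum_{i\notin F}\mathbb E_*\,g_i(\xi_{\Pi(i)})^2.$$
By Assumption 2, both $L^\Pi(\hat s-s_n)$ and $L(\hat s-s_n)$ are $o_P(1)$. Likewise, for deterministic $g$ with $\|g\|_\infty=\tilde O(1)$ and fixed $t>0$,
$$\mathbb P\{|L(g)|>t\}\le2\|g\|^2/t^2+o(1).\tag{13}$$

**Step 2: linearization.** We claim that
$$L(s_n)=n^{-1/2}\sum_is^\perp(X_i,Y_i,Z_i)+o_P(1).\tag{14}$$
Fix $\gamma>0$. The quantizers are nested and generate the Borel sets. So for some fixed $j$ there is a bounded function $g$ of $(q_j(x),y,z)$ with $\|g-s\|\le\gamma$. For large $n$ it is also a function of $(q(x),y,z)$. Let $P_z$ be the law of $q(X)$ given $Z=z$. Write $g=g_1+g_2+g_3$, where
$$g_2(a,z)=\mathbb E[g(a,Y,Z)\mid Z=z],\qquad g_3(y,z)=\sum_aP_z(a)\{g(a,y,z)-g_2(a,z)\}.$$
By conditional independence $g_1=g^\perp$, so $\|g_1-s^\perp\|\le\gamma$.

We have $L(g_3)=0$. Approximate $g_2$ to within $\gamma$ by a bounded $g_2'$ that is constant in $z$ on each of finitely many intervals. Only bins straddling an endpoint contribute to $L(g_2')$, so $L(g_2')=O(m/\sqrt n)$.

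It remains to treat the centering terms $c_i=\mathbb E_*g_1(\xi_{\Pi(i)},Y_i,Z_i)$ in $L(g_1)$. Given $(\boldsymbol\xi,\mathbf Z)$, they are independent and have mean zero, because $\mathbb E[g_1(a,Y,Z)\mid Z]=0$ for each $a$. For $i$ in an interior bin $B$, put $c_i'=m^{-1}\sum_{i'\in B}g_1(\xi_{i'},Y_i,Z_i)$. If $i\notin F$, then $|c_i-c_i'|\le2\|g_1\|_\infty|B\cap F|/m$. Given $(\mathbf Y,\mathbf Z)$, the variable $c_i'$ has variance at most $\|g_1\|_\infty^2/m$. Its mean is
$$\sum_a\{\bar P_B(a)-P_i(a)\}\,g_1(a,Y_i,Z_i),$$
which is at most $\|g_1\|_\infty\min\{1,\sum_ao_B(a)\}$ in absolute value. By (4),
$$\mathbb E\Big(n^{-1/2}\sum_ic_i\Big)^2=\frac1n\sum_i\mathbb Ec_i^2=O\Big(\frac{\mathbb E|F|}n+\frac1m+\frac{mk}n\Big)\to0.$$
Thus $L(g_1)=n^{-1/2}\sum_ig_1(\xi_i,Y_i,Z_i)+o_P(1)$. Applying (13) to $s_n-g_1-g_2'-g_3$ and letting $\gamma\to0$ proves (14).

**Step 3: the permutation distribution.** Given $\mathcal S$, the variable $L^\Pi(s_n)$ is a sum over bins of independent centered terms of size $\tilde O(n^{-1/2})$. Their total variance is $\hat\sigma^2=\tilde O(1)$. Lindeberg's replacement argument gives, for fixed $t$,
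$$\mathbb E[e^{\mathrm itL^\Pi(s_n)}\mid\mathcal S]=e^{-t^2\hat\sigma^2/2}+\tilde O(n^{-1/2}).$$
By Steps 1 and 2, $L^\Pi(s_n)$ converges unconditionally to $N(0,\sigma^2)$, where $\sigma=\|s^\perp\|$. Taking expectations with $t^2=2$ and $t^2=4$ shows that $e^{-\hat\sigma^2}\to e^{-\sigma^2}$ in $L^2$. So the conditional law of $L^\Pi(\hat s)$ converges weakly, in probability, to $N(0,\sigma^2)$. As $\kappa\to0$,
$$p^*=1-\Phi\Big(\frac1{\sigma\sqrt n}\sum_is^\perp(X_i,Y_i,Z_i)\Big)+o_P(1).$$

**Step 4: the alternatives.** Condition (8) gives
$$\log\frac{dQ_n^n}{dQ_0^n}=n^{-1/2}\sum_ih(X_i,Y_i,Z_i)-\frac{\|h\|^2}2+o_P(1).$$
Contiguity and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Example 6.7) now give the limiting power.

For the upper bound, let $Q_n'$ have the same $(Y,Z)$ and $(X,Z)$ marginals as $Q_n$, with $X\perp\!\!\!\perp Y\mid Z$. Then $Q_n'\in H_0^{\rm ICI}$, and its likelihood ratio to $Q_0$ is that of the $(X,Z)$ marginals. Differentiability in quadratic mean passes to marginals, with the score replaced by its conditional expectation (Le Cam and Yang, 1988). So $Q_n'$ has score $\mathbb E[h\mid X,Z]$. This equals $h-h^\perp$, since $\mathbb E[h\mid Y,Z]=0$. Under $(Q_n')^n$, the log-likelihood ratio of $Q_n^n$ to $(Q_n')^n$ therefore converges to $N(-\|h^\perp\|^2/2,\|h^\perp\|^2)$. The Neyman–Pearson lemma gives the bound. ∎

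### C.2 Proof of Corollary 8

Validity is Theorem 2. The location model satisfies (8) with $h=bY\varphi(X-\mu_0(Z))$, where $\varphi=-f'/f$. Hence $\|h^\perp\|^2=b^2\mathcal I\,\mathbb E\,\mathrm{Var}(Y\mid Z)$. We check Assumption 2 with $s=h/b$ and $s_n(a,y,z)=y\Lambda(P_z,a)$.

We have $|\Lambda|\le2k/\eta=\tilde O(1)$ and
$$|\Lambda(P,a)-\Lambda(P',a)|\le6k^2\eta^{-1}\|P-P'\|_\infty^{1/2}.$$
By (9), the fitting error in Assumption 2 has expectation $\tilde O(n^{-1/3})$.

For the $L^2$ convergence, fix $z$, and write $u=\sqrt{f(\cdot-\mu_0(z))}$ and $\varphi_z=\varphi(\cdot-\mu_0(z))$. In $L^2(\mathbb R)$,
$$\|u(\cdot-\eta)-u\|_2\le\eta\sqrt{\mathcal I}/2,\qquad u(\cdot-\eta)=u(1+\eta\varphi_z/2)+o(\eta).$$
For $3\le a\le k-1$, the norms of $u$ and $u(\cdot-\eta)$ on the interval $q^{-1}(a)$ are $\sqrt{P_z(a)}$ and $\sqrt{P_z(a-1)}$. Let $\Lambda^0(a)$ be $\Lambda(P_z,a)$ without the truncation at $k^{-2}$. The triangle inequality on each interval gives $\sum_aP_z(a)\Lambda^0(a)^2\le\mathcal I$.

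Given $\gamma>0$, choose a compactly supported dyadic step function $\varphi_0$ with $\|(\varphi_z-\varphi_0)u\|_2\le\gamma$. For large $n$ it takes a constant value $\varphi_0(a)$ on $q^{-1}(a)$, and $1+\eta\varphi_0/2\ge0$. The same triangle inequality gives
$$\sum_aP_z(a)\{\Lambda^0(a)-\varphi_0(a)\}^2\le\frac4{\eta^2}\big\|u(\cdot-\eta)-u(1+\eta\varphi_0/2)\big\|_2^2\le\gamma^2+o(1).$$
So $\Lambda^0(q(X))\to\varphi_z(X)$ in $L^2$, conditionally on $Z=z$. The truncation multiplies $\Lambda^0$ by a factor in $[0,1]$ that equals $1$ with probability at least $1-1/k$, so $\Lambda(P_z,q(X))$ has the same limit. Dominated convergence in $z$ and $|Y|\le1$ give $s_n\to s$ in $L^2(Q_0)$. Theorem 7 now applies. ∎
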